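\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\newcommand{\binc}{\beta_{\mathrm{inc}}}
\newcommand{\bdec}{\beta_{\mathrm{dec}}}

\title{Velocity control for nonconvex minimization:\\
a short convergence proof in continuous and discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ushiyama and Sato introduced two restart-free momentum methods for nonconvex
functions with Lipschitz gradient and Hessian. For both methods, and for the
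differential equation behind them, they proved that the best weighted average of
the iterates up to time $T$ has gradient norm $O(T^{-4/7})$. We give a short,
self-contained proof of these three theorems, with the same algorithms, outputs
and assumptions, and with smaller constants. Two observations replace most of the
original analysis. First, on the second half of the time horizon, all the
averaging weights lie below a single exponential kernel. Second, velocity control
acts so rarely that one application of the Cauchy--Schwarz inequality shows its
effect on the averaged gradient to be of lower order.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\[
  \min_{x\in\RR^d} f(x)
\]
for a possibly nonconvex function $f$ that is bounded below and has an
$L$-Lipschitz gradient and an $M$-Lipschitz Hessian. From function values and
gradients, one wants to compute a point with $\norm{\nabla f(x)}\le\varepsilon$.
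Momentum methods with restarts do this in $O(\varepsilon^{-7/4})$
evaluations~\cite{LL22,MT24,MT25}, and the exponent cannot be improved~\cite{Z26}.

Ushiyama and Sato~\cite{US26} reached the same complexity by \emph{velocity
control}, which slows the iterate down when it moves too fast. The last iterate
of their first method depends differentiably on the initial point, and their
second method needs neither $L$ nor $M$. Both methods discretize the ordinary
differential equation (ODE)
\begin{equation}\label{ODE}
  \ddot x_t+b_t\dot x_t+\nabla f(x_t)=0,\qquad \dot x_0=0,\qquad
  b_t:=\frac{6\alpha}{7t^{1/7}},
\end{equation}
where $\alpha>0$.

The analysis in~\cite{US26} is long for two reasons. The outputs are averages
with weights proportional to $\e^{\alpha\tau^{6/7}}$ over a moving window, and
estimating these weights takes twelve auxiliary lemmas
\cite[Sections~7 and~8]{US26}. In addition, the cost of velocity control is
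accounted for one iteration at a time in a Lagrange dual problem, which leads to
a case-by-case maximization of quadratic and cubic polynomials
\cite[Section~4 and Appendices~B--D]{US26}. We show that neither computation is
needed.

\subsection{Main contributions}
\begin{itemize}
\item We prove one averaging lemma that covers continuous and discrete time
(Lemma~\ref{lem:avg}). We look for a good output only at times $t\in[T/2,T)$.
There, concavity of $\tau^{6/7}$ bounds the weight at lag $s$ by
$\frac54b_T\e^{-b_Ts}$ for large $T$, so the variation of the damping and the
motion of the window drop out of the calculation.
\item We treat both algorithms as a heavy-ball recursion with a small residual.
The energy inequality allows only $O(T^{3/7})$ braking steps among the first $T$.
Hence the residuals sum to $O(T^{2/7})$, while the rate $T^{-4/7}$ leaves room
for $O(T^{3/7})$.
\item We deduce \cite[Theorems~4, 7 and~8]{US26} with smaller leading constants.
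For the two algorithms the gain is a factor of at least four.
\end{itemize}

\subsection{Related work}
\paragraph{First-order methods under a Lipschitz Hessian.}
Carmon et al.~\cite{CDHS17} obtained the exponent $7/4$ with a logarithmic
factor, which Li and Lin~\cite{LL22} removed. Marumo and Takeda~\cite{MT24,MT25}
gave parameter-free methods. Hermant et al.~\cite{H26} avoid restarts by
randomizing the momentum; their guarantee is probabilistic and their parameters
depend on the horizon. For the algorithms considered here, we know of no earlier
proof other than that of~\cite{US26}.

\paragraph{Continuous-time models and averaging.}
The outline of our argument is that of Okamura, Marumo and Takeda~\cite{OMT26}
for constant damping, on which \cite{US26} also builds. One bounds the velocity
by energy dissipation, averages the equation against its integrating factor, and
bounds the variance of the trajectory by the velocity. A variance bound of this
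kind for geometric weights appears in Zhang and Cutkosky
\cite[Lemma~3.2]{ZC24}. Our averaging lemma reduces the weights of~\cite{US26}
to this constant-rate situation.

\paragraph{Energy estimates and backtracking.}
The one-step energy inequality in Section~\ref{sec:disc} is due to Ushiyama and
Sato \cite[Lemmas~10 and~11]{US26}; we derive it in variables that shorten the
algebra. Its two ingredients, the descent and trapezoidal inequalities, were
combined for the heavy-ball method in~\cite{MT25}. Comparing the numbers of
increases and decreases of a Lipschitz estimate is a standard device, used in
\cite{MT25} and \cite[Appendix~C]{US26}.

\paragraph{Hessian-free inequalities.}
The Hessian enters only through the following form of two inequalities of Marumo
and Takeda.

\begin{proposition}[cf.\ {\cite[Lemmas~3.1 and~3.2]{MT24}}]
Let $\nabla^2f$ be $M$-Lipschitz. For every bounded random vector $Z$ and all
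$x,y\in\RR^d$,
\begin{align}
  \norm{\nabla f(\EE Z)}&\le\norm{\EE\nabla f(Z)}+\frac M2\,\EE\norm{Z-y}^2,
  \label{jensen}\\
  f(x)-f(y)&\le\frac12\inpr{\nabla f(x)+\nabla f(y)}{x-y}
  +\frac M{12}\norm{x-y}^3.\label{trap}
\end{align}
\end{proposition}

\begin{proof}
Put $z=\EE Z$. The vector $\nabla f(Z)-\nabla f(z)-\nabla^2f(z)(Z-z)$ has norm at
most $\frac M2\norm{Z-z}^2$. Taking its expectation and using
$\EE\norm{Z-z}^2\le\EE\norm{Z-y}^2$ gives~\eqref{jensen}. For~\eqref{trap}, let
$\varphi(s)=f(y+s(x-y))$ and integrate by parts:
\[
  \varphi(1)-\varphi(0)-\frac{\varphi'(0)+\varphi'(1)}2
  =\int_0^1\bigl(\tfrac12-s\bigr)
   \bigl(\varphi''(s)-\varphi''(\tfrac12)\bigr)\dd s
  \le\frac M{12}\norm{x-y}^3.\qedhere
\]
\end{proof}

\subsection{Notation, assumptions and organization}
\paragraph{Notation.}
In continuous time the velocity is $v_t=\dot x_t$. In discrete time it is
$v_t=x_t-x_{t-1}$, and an integral over a set of times means the sum over the
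integers in that set. We write $|A|$ for the length of $A$ or for its number of
integers, respectively. In both settings,
\begin{equation}\label{incr}
  x_t-x_{t-s}=\int_{[0,s)}v_{t-\tau}\dd\tau.
\end{equation}
Let $W_t=\e^{\alpha t^{6/7}}$, so that $\log W_t$ has the decreasing derivative
$b_t$. The output studied in~\cite{US26} is
\[
  \bar x_t=\int_{[t_0,t)}w_t(\tau)x_\tau\dd\tau,\qquad
  w_t(\tau)=\frac{W_\tau}{\int_{[t_0,t)}W_s\dd s}.
\]
In continuous time, $t_0=t/2$ for $t>0$, and $\bar x_0=x_0$. In discrete time,
$t_0=2^{\lfloor\log_2t\rfloor-1}$ for $t\ge2$, and $\bar x_1=x_0$. Thus $t_0$
depends on $t$ and satisfies $t/4<t_0\le t/2$.

\paragraph{Assumptions.}
Throughout, $f\colon\RR^d\to\RR$ is twice differentiable, $\nabla^2f$ is
$M$-Lipschitz in the Euclidean operator norm, and $f(x_0)-\inf f\le R<\infty$.
For the algorithms we also assume that $\nabla f$ is $L$-Lipschitz and that
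$L,M>0$.

\paragraph{Organization.}
Section~\ref{sec:cont} states the averaging lemma and applies it to the ODE.
Section~\ref{sec:alg} recalls the algorithms, and Section~\ref{sec:disc} proves
their rates. Section~\ref{sec:discussion} notes two by-products. The averaging
lemma is proved in Section~\ref{sec:avg}.

\section{Continuous-time convergence analysis}\label{sec:cont}

\begin{theorem}\label{thm:ode}
Let $x$ solve~\eqref{ODE}. There is $T_0$, depending only on $\alpha$, such that
for all $T\ge T_0$,
\[
  \min_{0\le t\le T}\norm{\nabla f(\bar x_t)}
  \le\Bigl(2\sqrt{\alpha R}+\frac{4MR}{\alpha^3}\Bigr)T^{-4/7}.
\]
\end{theorem}

\begin{remark}
This implies \cite[Theorem~4]{US26}, which has $7/2$ and $2(7/6)^5>4.3$ in place
of $2$ and $4$, and an additional term $O(T^{-11/7})$.
\end{remark}

We use the following lemma. Its residual $\xi$ is needed only for the algorithms.
The interval $I$ is $(0,T)$ in all three convergence theorems.

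\begin{lemma}[Averaging]\label{lem:avg}
There is $T_0$, depending only on $\alpha$, such that the following holds for
$T\ge T_0$. Let $x$ be a $C^1$ path or a sequence in $\RR^d$, let $J=[T/2,T)$,
and let $I\subset(0,T)$ be an interval containing $[t_0,t]$ for every $t\in J$.
Suppose that vectors $u_t,\xi_t$ satisfy $\norm{u_t}\le\kappa\norm{v_t}$ on $I$
and
\begin{equation}\label{ident}
  \int_{[t_0,t)}W_\tau\nabla f(x_\tau)\dd\tau
  =W_{t_0}u_{t_0}-W_tu_t+\int_{[t_0,t)}W_\tau\xi_\tau\dd\tau
  \qquad(t\in J).
\end{equation}
If $\int_Ib_t\norm{v_t}^2\dd t\le D$ and $\int_I\norm{\xi_t}\dd t\le X$, then
\[
  \inf_{t\in J}\norm{\nabla f(\bar x_t)}
  \le\Bigl(2\kappa\sqrt{\alpha D}+\frac{4MD}{\alpha^3}\Bigr)T^{-4/7}
  +\frac{3X}{T}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
The energy $f(x_t)+\frac12\norm{v_t}^2$ starts at $f(x_0)$, is at least $\inf f$,
and has derivative $-b_t\norm{v_t}^2$. Hence
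$\int_0^\infty b_t\norm{v_t}^2\dd t\le R$. The ODE also says that
$(W_tv_t)'=-W_t\nabla f(x_t)$, which gives~\eqref{ident} with $u=v$ and $\xi=0$.
Apply Lemma~\ref{lem:avg} with $\kappa=1$, $D=R$ and $X=0$.
\end{proof}

\section{Discretization with velocity control}\label{sec:alg}
The scheme and both algorithms in this section are those of~\cite{US26}.

\subsection{Discretization}
Put $a_0=0$ and $a_t=W_t/W_{t-1}-1$ for $t\ge1$. Since
$\log(1+a_t)=\log W_t-\log W_{t-1}$, concavity of $\log W$ shows that
\[
  a_t\ge b_t\quad\text{and}\quad a_t\ge a_{t+1}\qquad(t\ge1).
\]
Start from $x_0$, $v_0=0$ and $\hat r_0=1$. Given a step size $h_t$, iteration
$t\ge1$ has one candidate for each $\rho\in[0,1]$:
\begin{equation}\label{scheme}
  v_t^\rho=\frac1{2-\rho+a_t}
  \Bigl(\hat r_{t-1}\frac{2+a_t}{2+a_{t-1}}v_{t-1}-h_t^2\nabla f(x_{t-1})\Bigr),
  \qquad x_t^\rho=x_{t-1}+v_t^\rho.
\end{equation}
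The algorithm chooses $\hat r_t\in[0,1]$ and takes the candidate with
$\rho=\hat r_t$ as $(v_t,x_t)$. In particular,
$\frac12\norm{v_t^1}\le\norm{v_t}\le\norm{v_t^1}$.

\subsection{Algorithms}
The choice of $\hat r_t$ involves a parameter $r$, a maximal step size
$h_{\max}$, and estimates $L_t,M_t$ of $L,M$. Set
\[
  r'=\max\{r,\tfrac12\},\qquad m_t=\frac{r'b_t}{h_{\max}^2M_t},
\]
with $m_t=\infty$ if $M_t=0$. We call iteration $t$ \emph{fast} if
$\norm{v_t^1}>m_t$, and \emph{braking} if $\hat r_t<1$. Consider the inequalities
\begin{align}
  f(x_t^\rho)-f(x_{t-1})&\le\inpr{\nabla f(x_{t-1})}{v_t^\rho}
    +\frac{L_t}2\norm{v_t^\rho}^2,\label{left}\\
  f(x_t^\rho)-f(x_{t-1})&\le\inpr{\nabla f(x_t^\rho)}{v_t^\rho}
    +\frac{L_t}2\norm{v_t^\rho}^2,\label{right}\\
  f(x_t^\rho)-f(x_{t-1})&\le
    \frac12\inpr{\nabla f(x_{t-1})+\nabla f(x_t^\rho)}{v_t^\rho}
    +\frac{M_t}{12}\norm{v_t^\rho}^3.\label{mid}
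\end{align}
The first two hold whenever $L_t\ge L$. By~\eqref{trap}, the third holds whenever
$M_t\ge M$.

\paragraph{Algorithm 1 (fixed step size).}
The tuning parameters are $\alpha>0$ and $r\in[0,1)$. Take $L_t=L$, $M_t=M$ and
$h_t^2=h_{\min}^2=h_{\max}^2=4(1-r')/L$. Set
$\hat r_t=\sigma(\norm{v_t^1}^2;m_t^2)$, where $\sigma$ is any $[0,1]$-valued
function that gives $\hat r_t=1$ if $\norm{v_t^1}\le m_t$ and $\hat r_t\le r$ if
$\norm{v_t^1}\ge2m_t$. A differentiable $\sigma$ yields the differentiable
method.

\paragraph{Algorithm 2 (adaptive).}
The tuning parameters are $\alpha,L_0,h_{\max}>0$, $r,\bdec\in(0,1)$ and
$\binc>1$. Start with $L_1=L_0$, $v_0^0=0$ and $x_0^0=x_0$. Iteration $t$ has
three parts.
\begin{enumerate}
\item Set $h_t^2=\min\{4(1-r')/L_t,\,h_{\max}^2\}$ and test~\eqref{left} for
$\rho=0,r,1$. If all three tests pass, go to part~2. Otherwise the trial has
failed: multiply $L_t$ by $\binc$; if now $L_t>L_{t-1}$, overwrite
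$(\hat r_{t-1},v_{t-1},x_{t-1})$ by $(0,v_{t-1}^0,x_{t-1}^0)$; and repeat part~1.
\item Let $M_t$ be the least nonnegative number for which~\eqref{mid} holds with
$\rho=1$.
\item If the iteration is not fast, set $\hat r_t=1$ and $L_{t+1}=L_t$. If it is
fast, set $L_{t+1}=\bdec L_t$, and take $\hat r_t=r$ if~\eqref{right} holds with
$\rho=r$, and $\hat r_t=0$ if it does not.
\end{enumerate}
A trial can fail only when $L_t<L$, so $L_t\le L_{\max}:=\max\{L_0,\binc L\}$.
For this algorithm we put $h_{\min}^2=\min\{4(1-r')/L_{\max},\,h_{\max}^2\}$.

\paragraph{Properties needed for the analysis.}
We let each algorithm run forever, and all symbols denote final values, after any
overwriting. This does not affect the outputs, because $\bar x_t$ involves only
iterates before $x_t$, and these are final at the end of iteration $t$.

\begin{lemma}\label{lem:prop}
Both algorithms have the following properties for all $t,T\ge1$.
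\begin{enumerate}
\item[(i)] $h_{\min}\le h_t\le h_{\max}$, $L_th_t^2\le4(1-r')$ and $M_t\le M$.
Inequality~\eqref{left} holds for $\rho=0$ and for $\rho=\hat r_t$.
\item[(ii)] If $\hat r_t>0$, then $h_{t+1}\ge h_t$. If $\hat r_t=1$, then
$h_{t+1}=h_t$.
\item[(iii)] For $\rho=\hat r_t$, at least one of the following is true:
\textup{(a)} inequality~\eqref{mid} holds and $\norm{v_t}\le2m_t$;
\textup{(b)} $\hat r_t\le r'$, and~\eqref{right} holds unless $\hat r_t=0$.
\item[(iv)] If $k$ of the first $T$ iterations are fast, then at most $C(k+1)$ of
the first $T$ iterations are braking. Here $C$ depends only on $L$ and the tuning
parameters.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate from the definitions. In Algorithm~1 the step size is
constant, (a) holds if $\norm{v_t^1}\le2m_t$, (b) holds otherwise, and every
braking iteration is fast.

In Algorithm~2, $\hat r_t>0$ implies that iteration $t$ was not overwritten, so
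$L_{t+1}\le L_t$. If $\hat r_t=1$, then $L_{t+1}$ also started at $L_t$ and could
only increase. This proves (ii). Alternative (a) holds if $\hat r_t=1$, and (b)
holds otherwise. Finally, if $n$ trials fail in the first $T+1$ iterations, then
\begin{equation}\label{count}
  L_0\,\binc^{\,n}\,\bdec^{\,k}=L_{T+1}\le L_{\max},
\end{equation}
so $n=O(k+1)$. A braking iteration is either fast or followed by a failed trial.
Hence at most $k+n$ of the first $T$ iterations are braking.
\end{proof}

\section{Discrete-time convergence analysis}\label{sec:disc}
In this section, the threshold $T_1$ and the constants implied by $O(\cdot)$ in
the proof depend only on $L$ and the tuning parameters. In particular, they are
independent of $d$, $M$ and $R$.

\begin{theorem}\label{thm:one}
There is $T_1$ such that, for all $T\ge T_1$, Algorithm~1 satisfies
\[
  \min_{1\le t\le T-1}\norm{\nabla f(\bar x_t)}
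  \le\Bigl(\frac{28(1-r')MR}{r'\alpha^3L}
  +\frac{3\alpha^4L^2}{16(1-r')^2M}\Bigr)T^{-4/7}.
\]
\end{theorem}

\begin{theorem}\label{thm:two}
There is $T_1$ such that, for all $T\ge T_1$, Algorithm~2 satisfies
\[
  \min_{1\le t\le T-1}\norm{\nabla f(\bar x_t)}
  \le\Bigl(\frac{7h_{\max}^2MR}{r'\alpha^3}
  +\frac{3\alpha^4}{M}
  \max\Bigl\{\frac{L_{\max}}{4(1-r')},\frac1{h_{\max}^2}\Bigr\}^2\Bigr)T^{-4/7}.
\]
\end{theorem}

\begin{remark}
These bounds imply \cite[Theorems~7 and~8]{US26}, which have $112$, $1183/1296$,
$28$, $1183/81$ in place of $28$, $3/16$, $7$, $3$, and an additional term
$O(T^{-6/7})$. By~\eqref{count}, $T$ iterations take $O(T)$ evaluations, so the
oracle complexity $O(\varepsilon^{-7/4})$ also follows.
\end{remark}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:two}]
We verify the hypotheses of Lemma~\ref{lem:avg} with
\[
  u_t=\frac{v_t}{h_t^2},\qquad \kappa=\frac1{h_{\min}^2},\qquad
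  D=\frac{6h_{\max}^2R}{5r'}.
\]
Write $g_t=\nabla f(x_t)$. For $t\ge1$, let
$l_t=\hat r_t/(2+a_t)\in[0,\frac12]$ and $\mu_t=(2+a_t)/h_t^2$. By
Lemma~\ref{lem:prop}(i), (ii) and the monotonicity of $a_t$,
\begin{equation}\label{mu}
  \frac{L_t}2\le\frac{2(1-r')}{h_t^2}\le(1-r')\mu_t,
  \qquad\text{and}\qquad
  \mu_{t+1}\le\mu_t\ \text{ if }\hat r_t>0.
\end{equation}

\medskip\noindent\textbf{Step 1: Energy.}
Split $v_t$ into $p_t=l_tv_t$ and $q_t=(1-l_t)v_t$, and put $p_0=0$. Then
$q_t=v_t^0$, so~\eqref{scheme} with $\rho=0$ reads
$q_{t+1}=p_t-g_t/\mu_{t+1}$. The energy
$E_t:=f(x_t)+\mu_{t+1}\inpr{p_t}{q_{t+1}}$ therefore has the two forms
\[
  E_t=f(x_t)-\inpr{g_t}{p_t}+\mu_{t+1}\norm{p_t}^2
     =f(x_t)+\inpr{g_t}{q_{t+1}}+\mu_{t+1}\norm{q_{t+1}}^2.
\]
Clearly $E_0=f(x_0)$. The second form, together with~\eqref{mu} and~\eqref{left}
for $\rho=0$, gives $E_t\ge f(x_{t+1}^0)\ge\inf f$.

For $t\ge1$, define
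\[
  e_t=f(x_t)-f(x_{t-1})-\inpr{l_tg_t+(1-l_t)g_{t-1}}{v_t},\qquad
  \delta_t=(1-2l_t)\mu_t=\frac{2(1-\hat r_t)+a_t}{h_t^2}.
\]
Subtract the second form of $E_{t-1}$ from the first form of $E_t$. Since
$\mu_{t+1}\le\mu_t$ unless $p_t=0$,
\[
  E_t-E_{t-1}=e_t+\mu_{t+1}\norm{p_t}^2-\mu_t\norm{q_t}^2
  \le e_t-\delta_t\norm{v_t}^2.
\]
Now use Lemma~\ref{lem:prop}(iii) and~\eqref{mu}. In case (a),
add~\eqref{left} and~\eqref{mid} with weights $1-2l_t$ and $2l_t$ to get
\[
  e_t\le\Bigl((1-2l_t)\frac{L_t}2+\frac{M_t\norm{v_t}}{12}\Bigr)\norm{v_t}^2
  \le\Bigl((1-r')\delta_t+\frac{r'b_t}{6h_{\max}^2}\Bigr)\norm{v_t}^2.
\]
In case (b), add~\eqref{left} and~\eqref{right} with weights $1-l_t$ and $l_t$
(the latter weight is zero if $\hat r_t=0$) to get
\[
  e_t\le\frac{L_t}2\norm{v_t}^2
  \le\frac{2(1-\hat r_t)}{h_t^2}\norm{v_t}^2
  =\Bigl(\delta_t-\frac{a_t}{h_t^2}\Bigr)\norm{v_t}^2.
\]
Since $\delta_t\ge a_t/h_t^2\ge b_t/h_{\max}^2$, both cases give
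$E_t-E_{t-1}\le-\frac{5r'}{6h_{\max}^2}b_t\norm{v_t}^2$. Summing, we obtain
\begin{equation}\label{diss}
  \sum_{t\ge1}b_t\norm{v_t}^2\le D,\qquad\text{and hence}\qquad
  \sum_{t=1}^T\norm{v_t}^2\le V:=\frac D{b_T}=O(DT^{1/7}).
\end{equation}

\medskip\noindent\textbf{Step 2: Residual.}
Put $\theta_t=\hat r_t\mu_{t+1}/\mu_t$ for $t\ge1$; by~\eqref{mu},
$\theta_t\in[0,1]$. The scheme~\eqref{scheme} says that
$(2-\hat r_{t+1}+a_{t+1})u_{t+1}=\theta_tu_t-g_t$, that is,
\[
  g_t=u_t-(1+a_{t+1})u_{t+1}+\xi_t,\qquad
  \xi_t:=-(1-\theta_t)u_t-(1-\hat r_{t+1})u_{t+1}.
\]
As $(1+a_{t+1})W_t=W_{t+1}$, multiplying by $W_t$ and telescoping
proves~\eqref{ident}.

Let $B$ be the set of braking iterations in $\{1,\dots,T\}$. A fast iteration
$t\le T$ has $\norm{v_t}>m_t/2\ge r'b_T/(2h_{\max}^2M)$. By~\eqref{diss} there
are $O(M^2V/b_T^2)$ such iterations, so Lemma~\ref{lem:prop}(iv) gives
\[
  |B|=O(1+M^2DT^{3/7}).
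\]
If $t$ is not braking, then $h_{t+1}=h_t$, and therefore
$1-\theta_t=(a_t-a_{t+1})/(2+a_t)\le a_t-a_{t+1}$. By the Cauchy--Schwarz
inequality and $\norm{v_t}\le\sqrt V$,
\begin{align*}
  X:=\sum_{t=1}^{T-1}\norm{\xi_t}
  &\le2\kappa\sum_{t\in B}\norm{v_t}
     +\kappa\sum_{t=1}^{T-1}(a_t-a_{t+1})\norm{v_t}\\
  &\le\kappa\bigl(2\sqrt{|B|}+a_1\bigr)\sqrt V
  =O\bigl((\sqrt D+MD)\,T^{2/7}\bigr).
\end{align*}

\medskip\noindent\textbf{Step 3: Averaging.}
By Step~2, $X/T=O((\sqrt D+MD)T^{-5/7})$. We can thus choose $T_1\ge T_0$ so that
$3X/T\le(\kappa\sqrt{\alpha D}+MD/\alpha^3)T^{-4/7}$ for all $T\ge T_1$. For such
$T$, Lemma~\ref{lem:avg} yields
\[
  \min_{1\le t\le T-1}\norm{\nabla f(\bar x_t)}
  \le\Bigl(3\kappa\sqrt{\alpha D}+\frac{5MD}{\alpha^3}\Bigr)T^{-4/7}
  \le\Bigl(\frac{7h_{\max}^2MR}{r'\alpha^3}
     +\frac{3\alpha^4}{Mh_{\min}^4}\Bigr)T^{-4/7}.
\]
The last step uses
$3\kappa\sqrt{\alpha D}\le\frac{5MD}{6\alpha^3}+\frac{3\kappa^2\alpha^4}{M}$,
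which follows from the arithmetic--geometric mean inequality. Inserting
$h_{\min}$ and $h_{\max}$ for each algorithm gives the two theorems.
\end{proof}

\section{Discussion}\label{sec:discussion}
\paragraph{The rate for a fixed problem.}
Since $t_0>t/4$, Lemma~\ref{lem:avg} also applies with $I=(T/8,T)$. We may then
take $D=\int_{(T/8,\infty)}b_t\norm{v_t}^2\dd t$, which tends to zero as the tail
of a convergent integral or series. The term $X/T$ remains $O(T^{-5/7})$. Hence,
for each fixed $f$ and $x_0$, the ODE and both algorithms satisfy
$\min_{t\le T}\norm{\nabla f(\bar x_t)}=o(T^{-4/7})$. This estimate is not
uniform in $f$, so it is compatible with the lower bound of~\cite{Z26}.

\paragraph{The averaging window.}
In \cite[Remark~2]{US26}, the window is truncated because the rate is not
guaranteed there for the full window in discrete time. Our proofs of
Theorems~\ref{thm:one} and~\ref{thm:two} use nothing about the integer $t_0$
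except $1\le t_0\le t/2$. Both theorems therefore remain true with $t_0=1$, that
is, for the running weighted average of $x_1,\dots,x_{t-1}$.

\section{Proof of Lemma~\ref{lem:avg}}\label{sec:avg}
\begin{proof}
Put $b=b_T$ and $V=D/b$, so that $\int_I\norm{v_t}^2\dd t\le V$. Below, $o(1)$
denotes quantities that depend only on $\alpha$ and $T$ and vanish as
$T\to\infty$. Note that $b\to0$, while $bT=\frac67\alpha T^{6/7}\to\infty$.

\medskip\noindent\textbf{Step 1: One kernel bounds all the weights.}
The slope of $\log W$ is at least $b$ on $(0,T]$, and at most $b':=4^{1/7}b$ on
$[T/4,\infty)$. Let $t\in J$. For $0<s\le T/4$ we have $t-s\ge t/2$, so $t-s$
lies both in the window $[t_0,t)$ and in $[T/4,\infty)$. Hence
\[
  \int_{[t_0,t)}W_\tau\dd\tau\ge W_t\int_{(0,T/4]}\e^{-b's}\dd s=:\frac{W_t}K,
  \qquad\text{where}\quad K=(4^{1/7}+o(1))\,b.
\]
Since also $W_{t-s}\le W_t\e^{-bs}$, we obtain
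\begin{equation}\label{kernel}
  w_t(t-s)\le K\e^{-bs}\qquad(t\in J,\ 0\le s\le t).
\end{equation}

\medskip\noindent\textbf{Step 2: A bound at each time.}
Apply~\eqref{jensen} with $y=x_t$ and $Z=x_\tau$, where $\tau$ has distribution
$w_t$ on $[t_0,t)$. The mean gradient is given by~\eqref{ident}, with $W$
replaced by $w_t$. Using~\eqref{kernel} and $t-t_0\ge T/4$, we find for $t\in J$
that
\begin{equation}\label{point}
  \frac{\norm{\nabla f(\bar x_t)}}K
  \le\kappa\norm{v_t}+\kappa\e^{-bT/4}\norm{v_{t_0}}
  +\int_{(0,t-t_0]}\e^{-bs}
   \Bigl(\norm{\xi_{t-s}}+\frac M2\norm{x_t-x_{t-s}}^2\Bigr)\dd s.
\end{equation}

\medskip\noindent\textbf{Step 3: Integration over $J$.}
By the Cauchy--Schwarz inequality, $\int_J\norm{v_t}\dd t\le\sqrt{|J|V}$. We also
have $\int_J\norm{v_{t_0}}\dd t\le T\sqrt V$ for $T\ge1$. Indeed, in discrete
time each term is at most $\sqrt V$, and in continuous time
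$\int_J\norm{v_{t/2}}\dd t\le\sqrt{2|J|V}$.

For a fixed lag $s$, let $J_s=\{t\in J:t-s\ge t_0\}$. Then
$\int_{J_s}\norm{\xi_{t-s}}\dd t\le X$. Moreover, \eqref{incr} and the
Cauchy--Schwarz inequality give
\[
  \int_{J_s}\norm{x_t-x_{t-s}}^2\dd t
  \le s\int_{[0,s)}\int_{J_s}\norm{v_{t-\tau}}^2\dd t\dd\tau\le s^2V.
\]
Integrating~\eqref{point} over $J$ and exchanging the order of integration
therefore yields
\[
  \frac1K\int_J\norm{\nabla f(\bar x_t)}\dd t
  \le\kappa\sqrt V\bigl(\sqrt{|J|}+T\e^{-bT/4}\bigr)
  +\int_{(0,\infty)}\e^{-bs}\Bigl(X+\frac M2s^2V\Bigr)\dd s.
\]
Here $T\e^{-bT/4}=o(1)$ and $|J|=(1+o(1))T/2$. For integrals and sums alike,
\[
  \int_{(0,\infty)}\e^{-bs}\dd s\le\frac1b,\qquad
  \int_{(0,\infty)}s^2\e^{-bs}\dd s=\frac{2+o(1)}{b^3};
\]
the two sums are $1/(\e^b-1)$ and $\e^b(\e^b+1)/(\e^b-1)^3$. Multiplying by
$K/|J|$ and substituting $V=D/b$, we arrive at
\[
  \inf_{t\in J}\norm{\nabla f(\bar x_t)}
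  \le(4^{1/7}+o(1))
  \Bigl(\kappa\sqrt{\frac{2bD}T}+\frac{2MD}{b^3T}+\frac{2X}T\Bigr).
\]
Since $4^{1/7}<5/4$, the first factor is at most $5/4$ once $T$ exceeds a
threshold depending only on $\alpha$. The lemma now follows from
$b=\frac67\alpha T^{-1/7}$ and the inequalities $\frac54\sqrt{12/7}<2$ and
$\frac52(7/6)^3<4$.
\end{proof}

\end{document}
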